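# Herding at the Rate of the Entropy Numbers

Claude

*Autonomous unpublished manuscript*

**Abstract**

Herding approximates a kernel mean by a convex combination of a few points, each found by linear optimization over a set $S$. Van Rooyen and Menon [21] asked for a rate of convergence in terms of the entropy numbers of $S$, to set against Makovoz's existence theorem. We show that even fully corrective herding misses Makovoz's bound, and that a different choice of weights repairs this. The new algorithm keeps the selection rule of herding and rewards the weights for the volume they span. On every compact subset of a Hilbert space it reaches error $\epsilon$ after

$$O\big(1+\log \mathcal N(\operatorname{co}S,\epsilon)\big)$$

selections, where $\mathcal N$ is the covering number and the constant is universal. Its herds meet Makovoz's bound up to a constant factor, and it needs no information about $S$. The same guarantee holds for minimizing any smooth convex function. A sharper form of the bound, in terms of Kolmogorov widths, is minimax optimal up to constants for every sequence of widths, even among randomized algorithms.

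## 1 Basic Notation

Throughout, $S$ is a nonempty compact subset of a real Hilbert space $\mathcal H$, with convex hull $\operatorname{co}S$ and diameter $D$. We use three measures of size.

- The *covering number* $\mathcal N(S,\epsilon)$ is the least number of closed balls of radius $\epsilon$ that cover $S$.
- The *entropy number* $e_k(S)$ is the infimum of the radii for which $k$ balls suffice.
- The *width* $d_k(S)$ is the infimum of $\max_{s\in S}\operatorname{dist}(s,A)$ over affine subspaces $A$ of dimension at most $k$.

Taking the affine hull of the centres of a cover gives $d_{k-1}(S)\le e_k(S)$. Also $D\le 2d_0(S)$. We write $\|\cdot\|_F$ for the Frobenius norm, and $c,C$ for positive universal constants.

## 2 Sparse Kernel Classifiers

Given a feature map $\phi$ and a labelled sample, let $S=\{y_i\phi(x_i)\}$. A kernel classifier whose weights are nonnegative and sum to one is a point $\omega\in\operatorname{co}S$. The mean classifier of [21] is the case of equal weights. To evaluate such a classifier quickly, one replaces $\omega$ by a nearby convex combination $x$ of a small subset of $S$, called the *herd*.

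Herding [4] grows the herd by adding a minimizer of $\langle x-\omega,z\rangle$ over $z\in S$. It is an instance of the Frank–Wolfe method [1], and its error after $t$ steps is $O(D/\sqrt t)$. With line search it also has a geometric rate, equation (2) of [21]. That rate depends on the distance from $\omega$ to the boundary of the hull, which is zero when $S$ is compact and infinite dimensional.

Makovoz's theorem [15] needs no such assumption. It says that some combination of $O(k)$ points has error $O(e_k(S)/\sqrt k)$. The last section of [21] suggests that herding does better still, and asks for a form of the geometric rate that refers to the entropy numbers.

We study this question for a general objective. Let $F$ be convex on $\mathcal H$ with $L$-Lipschitz gradient, and let $F^*=\inf_{\operatorname{co}S}F$. A *call* to the oracle takes $g\in\mathcal H$ and returns a minimizer of $\langle g,\cdot\rangle$ over $S$. An algorithm must output a convex combination of returned points. For $x\in\operatorname{co}S$, one call computes the gap

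$$\Delta(x):=\frac1L\max_{z\in S}\langle\nabla F(x),x-z\rangle,$$

and convexity gives $F(x)-F^*\le L\Delta(x)$. Herding is the case $F(x)=\frac12\|x-\omega\|^2$ and $L=1$, with $\omega$ in the closed convex hull of $S$. In that case $\|x-\omega\|^2\le\Delta(x)$.

Section 3 gives lower bounds on the number of points and calls. Our main result, Theorem 4, attains both with one algorithm.

## 3 Why the Widths?

For a nonincreasing sequence $d_0\ge d_1\ge\dots\ge0$ and $\epsilon>0$, put $\delta_j=d_j/\sqrt{j+1}$ and define

$$n(\epsilon):=\#\{j\ge0:\delta_j>\epsilon\},\qquad T(\epsilon):=\sum_{i\ge0}n(2^i\epsilon)=\sum_{j<n(\epsilon)}\Big\lceil\log_2\frac{\delta_j}{\epsilon}\Big\rceil .$$

Unless stated otherwise, $d_j=d_j(S)$. Note that $n(\epsilon)$ is the least $k$ with $d_k\le\epsilon\sqrt{k+1}$. For this $k$ we also have $d_{4k+3}\le\frac\epsilon2\sqrt{4k+4}$. Since $n\le T$, it follows that

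$$n(\epsilon/2)+1\le4\,(n(\epsilon)+1),\qquad T(\epsilon/2)+1\le5\,(T(\epsilon)+1).\tag{1}$$

The quantity $n$ counts points.

**Theorem 1** (Points Needed). *For every $S$ and $\epsilon>0$ there is a finite sample $S'\subseteq S$ such that every convex combination of $S'$ within $\epsilon$ of the mean of $S'$ uses at least $(n(\epsilon)+1)/16$ points.*

This follows from a Sauer–Shelah argument in the style of [18], and we include it as a benchmark. Finding the points can cost more than storing them, and $T$ measures that cost.

**Theorem 2** (Calls Needed). *Fix $\epsilon>0$ and a nonincreasing nonnegative sequence $(d_j)$, and form $T$ from it. Let $\mathcal S$ be the class of compact $S\subset\ell_2$ with $d_{2j}(S)\le d_j$ for all $j\ge0$. Suppose a randomized algorithm accesses $S$ only through at most $t$ calls. Suppose also that for every $S\in\mathcal S$, every $\omega\in\operatorname{co}S$ and every oracle for $S$, its output is within $\epsilon$ of $\omega$ with probability at least $2/3$. Then $t\ge c\,(T(\epsilon)+1)$.*

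All proofs are in the additional material.

### 3.1 Relation to Entropy Numbers

**Lemma 1** (Widths and Entropy). *For all $S$, $\epsilon>0$ and $t\ge0$:*

1. *If $e_k(S)/\sqrt k\le\epsilon$, then $n(\epsilon)+1\le k$.*
2. *$T(\epsilon)+1\le125\,\big(1+\log_2\mathcal N(\operatorname{co}S,\epsilon)\big)$.*
3. *If $\epsilon\ge4\sup_{k\ge1}2^{-t/k}\big(e_1(S)\cdots e_k(S)\big)^{1/k}/\sqrt k$, then $T(\epsilon)\le t$.*

An algorithm that matches Theorems 1 and 2 therefore answers the question of [21].

### 3.2 Relation to Fully Corrective Herding

The natural candidate is *fully corrective herding*. It keeps every selected point and takes $x$ to be the point of their hull closest to $\omega$. This method attains the numerator of Makovoz's bound, but no positive power of the denominator.

**Theorem 3** (Full Correction Is Not Enough). *After $k$ calls, fully corrective herding has error at most $2e_k(S)$. Conversely, for every $m\ge1$ there is a finite $S\subset\mathbb R^{m+1}$ with*

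$$e_{2^{m-j}}(S)\le4(5m)^j\qquad(1\le j\le m),$$

*together with a target and a starting point, for which the error is still at least $0.9$ after $2^m-1$ calls. No ties occur in these calls.*

Fixing $j$ and letting $m$ grow rules out any guarantee of error $Ke_k(S)/k^\eta$ after $Kk$ calls, for any constants $K,\eta>0$. On the same sets, the algorithm below reaches error $2^{-m}$ in $O(m^2\log(2m))$ calls.

## 4 Herding with a Volume Bonus

The weights that minimize the current error can leave little room to absorb the next point. We therefore reward weights that can be perturbed in many directions.

Fix a resolution $r>0$ and a finite dimensional subspace $V$ containing the points under discussion. Work in $V\oplus\mathbb R$, let $P$ be the orthogonal projection onto $V$, and lift each point $s$ to $a_s=(s/r,1)$. For finitely supported weights $\alpha\ge0$, not all zero, define

$$G(\alpha,B):=\sum_s\alpha_s\|Ba_s\|+\tfrac12\big(\|BP\|_F^2-\dim V\big)-\log|\det B|-1,$$

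$$\Omega_r(\alpha):=\min_{B\succ0}G(\alpha,B).$$

The minimizer $B$ is unique. It defines

$$\sigma_s:=\|Ba_s\|,\qquad\mu_s:=\alpha_s\sigma_s,\qquad M:=\sum_s\mu_s .$$

These numbers and $\Omega_r$ do not depend on $V$ (Section 6.1). We call $\mu_s$ the *leverage* of $s$. Informally, $\Omega_r$ is the log-volume, at resolution $r$, of the region reached by changing each weight by a constant factor, and $M$ is the dimension of that region.

Write $x_\alpha=\sum_s\alpha_ss$. Since $\Omega_r$ is a minimum of affine functions, the objective

$$J_r(\alpha):=\frac{F(x_\alpha)}{Lr^2}-\Omega_r(\alpha)$$

is convex.

> **Data:** an oracle for $S$, an objective $F$ with constant $L$, and a tolerance $\epsilon>0$.
>
> **Result:** a herd $H$ and a probability vector $\alpha$ on $H$ with $\Delta(x_\alpha)\le\epsilon^2$.
>
> **Initialization:** Obtain any $s_0\in S$ from the oracle, and let $s_1$ be its answer to $\nabla F(s_0)$. If $\Delta(s_1)\le\epsilon^2$, return $s_1$. Otherwise set $H=\{s_1\}$ and $r=\sqrt{\Delta(s_1)}$.
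>
> **repeat**
>
> 1. Let $\alpha$ minimize $J_r$ over probability vectors on $H$.
> 2. If some $s\in H$ has $\mu_s<1/13$, delete one such point and go to step 1.
> 3. Call the oracle on $\nabla F(x_\alpha)$, obtaining $z$ and $\Delta=\Delta(x_\alpha)$.
> 4. If $\Delta\le\epsilon^2$, return $(H,\alpha)$.
> 5. If $\Delta\ge r^2|H|$, add $z$ to $H$. Otherwise halve $r$.
>
> **Algorithm 1:** Volumetric herding.

For the herding objective, step 3 is the ordinary selection rule. The tolerance is used only to stop, so a single run serves every $\epsilon$.

### 4.1 Rates of Convergence

**Theorem 4** (Optimal Herding). *For every compact $S$, every convex $F$ with $L$-Lipschitz gradient and every $\epsilon>0$, Algorithm 1 stops after at most $C(T(\epsilon)+1)$ calls. Its herd never has more than $378\,(n(\epsilon)+1)$ points. Its output $x$ satisfies $F(x)-F^*\le L\epsilon^2$, and for herding $\|x-\omega\|\le\epsilon$.*

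Widths do not increase on passing to a subset. So by Theorem 1, on every domain $S$ the herd size is within a constant factor of the best possible for the worst sample from that domain.

In Theorem 2, each set of $\mathcal S$ has $T$ at most twice that of the defining sequence. Hence the minimax number of calls over $\mathcal S$ is $\Theta(T(\epsilon)+1)$, for every sequence and every $\epsilon$. In words, the cost of finding a herd is the sum of the optimal herd sizes over the coarser dyadic scales.

Combining Theorem 4 with Lemma 1 gives the bounds in terms of entropy.

**Corollary 1** (Entropy Rates). *For herding, Algorithm 1 has the following guarantees.*

1. *It reaches any positive tolerance $\epsilon\ge e_k(S)/\sqrt k$ with at most $378k$ points.*
2. *If $2^t$ balls of radius $\epsilon$ cover $\operatorname{co}S$, it reaches error $\epsilon$ within $C(t+1)$ calls.*
3. *Within $C(t+1)$ calls it finds $x$ with*

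$$\|x-\omega\|\le4\sup_{k\ge1}\ 2^{-t/k}\,\frac{\big(e_1(S)\cdots e_k(S)\big)^{1/k}}{\sqrt k}.\tag{2}$$

*For general $F$ the same statements hold with $\sqrt{(F(x)-F^*)/L}$ as the error.*

Equation (2) is the kind of rate requested in [21], and it does not involve the distance to the boundary. If $e_k(S)=O(k^{-a})$ with $a>0$, the error after $t$ calls is $O(t^{-1/2-a})$, which is Makovoz's rate. In dimension $p$ we have $n(\epsilon)\le p$, and Theorem 4 gives error $O(D\,2^{-ct/p})$ for every target.

### 4.2 Comparisons with Previous Work

The closest results concern the orthogonal greedy algorithm. Siegel and Xu [17] and Li and Siegel [14] bound its error by entropy numbers of the absolutely convex hull, and Karvonen and Santin [11] carry this over to kernel quadrature. Those methods project onto a linear span. Their weights are signed and need not have bounded $\ell_1$ norm [17], so they do not solve a problem constrained to $\operatorname{co}S$. Theorem 3 shows that the direct convex analogue of their theorem is false. Part 2 of Corollary 1 obtains it with different weights.

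For positive weights, thinning [8], recombination [10] and the reweighting of random pools [9] can beat the Monte Carlo rate. They start from samples of a measure that represents the target. Linear rates for Frank–Wolfe variants on polytopes [12] depend on a condition number of the polytope. Vijaykumar [22] uses metric entropy for lower bounds on Frank–Wolfe methods. Those bounds pass through sparsity and so cannot exceed the dimension plus one, whereas Theorem 2 can.

A call evaluates a subgradient of the support function of $S$, so our problem is dual to nonsmooth minimization. In fixed dimension, logarithmic dependence on the accuracy is known [16, 19, 20, 24]. Bullins et al. [3] treat mismatched geometries through the sequential fat-shattering dimension, with $\ell_p/\ell_q$ rates that are tight up to logarithms. Theorem 4 is restricted to Hilbert space. There it loses no logarithm, adapts to an unknown set, and controls the herd size as well.

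Several ingredients are borrowed. The bonus is a regularized dual form of the potential in the inscribed ellipsoid method [19]. The leverages are a ridge version of $\ell_1$ Lewis weights [13, 6]. Deleting points of small leverage follows Vaidya [20]. Theorem 2 adapts the nested intervals of Nemirovski and Yudin [16]; see [2] for randomized bounds in their setting. The example in Theorem 3 is a binary counter in the Klee–Minty tradition. An exponential example for Wolfe's method, under a different selection rule, appears in [7].

### 4.3 Computing the Weights

Step 1 is a convex problem in $|H|$ variables and makes no calls. As is usual for fully corrective methods, its cost is not counted in Theorem 4. The partial derivatives of $\Omega_r$ are the $\sigma_s$. By (4) below, they form a fixed point of

$$\sigma_z\leftarrow\Big\langle a_z,\Big(P+\sum_s\frac{\alpha_s}{\sigma_s}a_sa_s^\top\Big)^{-1}a_z\Big\rangle^{1/2}.$$

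If two inputs agree within a factor $\kappa$, the outputs agree within $\sqrt\kappa$. The iteration therefore converges geometrically, as in [6]. Each round costs $O(|H|^3)$ operations and needs only the kernel matrix of the herd.

Exact minimization is not essential. Define the affine function

$$\ell(z):=M+\frac{\langle\nabla F(x_\alpha),z-x_\alpha\rangle}{Lr^2}.$$

It is enough to run a descent method, warm started as described in Section 6.3, until

$$\sum_s\mu_s\big(\ell(s)/\sigma_s-1\big)^2\le10^{-4}.\tag{3}$$

### 4.4 Consequences for Classifiers

Suppose $\|\phi\|\le1$. Herding to tolerance $\epsilon$ changes a classifier by at most $\epsilon$ at every instance. By Theorem 5 of [21], the misclassification risk of the herded classifier is then at most the $\epsilon$-margin risk of the original. For instances in a bounded subset of $\mathbb R^p$, the following costs hold uniformly over samples and labels.

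| Kernel | Widths $d_k$ | Points | Calls |
|---|---|---|---|
| Matérn, Sobolev order $\nu>p/2$ | $O(k^{1/2-\nu/p})$ | $O(\epsilon^{-p/\nu})$ | $O(\epsilon^{-p/\nu})$ |
| Gaussian | $O(\exp(-\kappa k^{1/p}))$, some $\kappa>0$ | $O(\log^p\frac1\epsilon)$ | $O(\log^{p+1}\frac1\epsilon)$ |

The width bounds are the standard power function estimates for a grid in an enclosing cube [23]. They use linear subspaces, so the labels do not affect them.

One can also train a sparse classifier directly. Suppose the sample has margin $\gamma=\operatorname{dist}(0,\operatorname{co}S)>0$. Take $F(x)=\frac12\|x\|^2$ and $\epsilon=\gamma\sqrt\tau$ with $0<\tau<1$. The output satisfies $\langle x,s\rangle\ge(1-\tau)\|x\|^2$ on $S$, so its margin is at least $(1-\tau)\gamma$. It has $O(n(\gamma\sqrt\tau)+1)$ support vectors. Up to constants this never exceeds the coreset bound $1/(\tau\gamma^2)$ of [5], and for the Gaussian kernel in fixed dimension it is polylogarithmic.

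## 5 Concluding Remarks

The selection rule of herding is strong enough to attain Makovoz's bound and the entropy rate of the convex hull. The weights that minimize the current error can prevent this, at exponential cost. With a volume bonus, herding uses the optimal numbers of points and calls up to universal constants. We have not optimized those constants or tested the algorithm numerically. The least amount of arithmetic needed per call remains open.

## 6 Additional Material

Dividing $F$ by $L$, we assume $L=1$.

### 6.1 Properties of the Bonus

The function $G(\alpha,\cdot)$ is strictly convex on positive definite matrices. Since $V$ and any one $a_s$ span $V\oplus\mathbb R$, its norm terms grow at least linearly in $\|B\|_F$. It therefore tends to infinity both at infinity and at singular matrices, and has a unique minimizer. As $G$ depends only on $B^\top B$, this matrix is also optimal among all invertible matrices.

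For an invertible $B$, define $\sigma_s,\mu_s,M$ as before, and put $b_s=Ba_s/\sigma_s$ and $N=BPB^\top$. At a minimizer, differentiating along $(I+tE)B$ for symmetric $E$ gives

$$N+\sum_s\mu_sb_sb_s^\top=I.\tag{4}$$

The $b_s$ are unit vectors, so $\mu_s\le1$. Moreover $0\preceq N\preceq I$ and $N$ is singular. Hence $I-N$ has an eigenvalue equal to $1$, and $M=\operatorname{tr}(I-N)\ge1$.

**Lemma 2** (Changing the Weights). *Any invertible $B$ satisfying (4) minimizes $G(\alpha,\cdot)$. For all nonzero weights $\alpha'\ge0$,*

$$\log\det\Big(N+\sum_s\alpha'_s\sigma_sb_sb_s^\top\Big)\le\Omega_r(\alpha')-\Omega_r(\alpha)\le\sum_s(\alpha'_s-\alpha_s)\sigma_s .$$

*Proof.* Let $Y$ be the matrix on the left, which we may assume is nonsingular. By polar decomposition, any invertible $B'$ equals $UXB$ with $U$ orthogonal and $X\succ0$. Then

$$\|B'a_s\|\ge\sigma_s\langle Xb_s,b_s\rangle,\qquad\tfrac12\|B'P\|_F^2=\tfrac12\operatorname{tr}(XNX)\ge\operatorname{tr}(XN)-\tfrac12\operatorname{tr}N.$$

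We also have $\operatorname{tr}(XY)-\log\det X\ge\operatorname{tr}I+\log\det Y$, and $\operatorname{tr}I=M+\operatorname{tr}N$ by (4). Together these give

$$G(\alpha',B')\ge\log\det Y+M+\tfrac12(\operatorname{tr}N-\dim V)-\log|\det B|-1=\log\det Y+G(\alpha,B).$$

When $\alpha'=\alpha$ we have $Y=I$, so $B$ is a minimizer. The lower bound follows. The upper bound is the inequality $\Omega_r(\alpha')\le G(\alpha',B)$. ∎

The two bounds agree to first order in $\alpha'-\alpha$. So $\Omega_r$ is differentiable, with partial derivatives $\sigma_s$. If $V$ is enlarged, $B\oplus I$ satisfies (4). This proves that the definitions do not depend on $V$.

**Lemma 3** (Total Leverage). *For every finitely supported probability vector on $S$,*

$$M\le\overline M(r):=\min_{k\ge0}\big(k+1+d_k/r\big).$$

*Proof.* Let $d>d_k$, and choose an affine subspace $A$ of dimension at most $k$ that is within $d$ of every point of $S$. Enlarge $V$ to contain $A$. The lifts of $A$ span a space $A'$ of dimension at most $k+1$. Each $a_s$ differs from an element of $A'$ by a vector in $V$ of norm at most $d/r$.

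Let $Q$ be the orthogonal projection onto $BA'$. The operator norm of $BP$ is at most one, so $\|(I-Q)b_s\|\le d/(r\sigma_s)$. Therefore

$$1=\|b_s\|^2\le\|Qb_s\|^2+\|(I-Q)b_s\|\le\|Qb_s\|^2+\frac d{r\sigma_s}.$$

Multiply by $\mu_s$ and sum. By (4), $M\le\operatorname{tr}Q+d/r\le k+1+d/r$. Now let $d\downarrow d_k$. ∎

**Lemma 4** (Changing the Resolution). *For every finitely supported probability vector $\alpha$ on $S$,*

$$0\le\Omega_{r/2}(\alpha)-\Omega_r(\alpha)\le\overline M(r).$$

*If $r\ge D$, then $\Omega_r(\alpha)\le1$. If $\alpha$ is a point mass, then $\Omega_r(\alpha)=0$.*

*Proof.* Let $R=\operatorname{diag}(I_V,\frac12)$. The lift at resolution $r/2$ is $2Ra_s$, and $RP=P$. Changing variables from $B$ to $BR$ gives

$$\Omega_{r/2}(\alpha)=\Omega_r(2\alpha)-\log2.$$

By Lemma 2, $\Omega_r(2\alpha)-\Omega_r(\alpha)$ is at least $\log\det(2I-N)\ge\log2$ and at most $M$. Lemma 3 completes the first claim.

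For the other claims, fix $s'\in S$ and take the shear $B(v,t)=(v-ts'/r,\,t)$. It satisfies $\det B=1$, $BP=P$ and $Ba_s=((s-s')/r,1)$. If $r\ge D$, then $G(\alpha,B)\le\sqrt2-1$. If $\alpha$ is the point mass at $s'$, then (4) holds and $G(\alpha,B)=0$. ∎

### 6.2 Adding and Deleting a Point

Suppose $\alpha$ minimizes $J_r$ over probability vectors on $H$. Then $\langle\nabla F(x_\alpha),s\rangle/r^2-\sigma_s$ is constant on the support of $\alpha$. Averaging against $\alpha$ identifies the constant. With $\ell$ as in Section 4.3, we get

$$\ell(s)=\sigma_s\quad\text{whenever }\alpha_s>0.\tag{5}$$

The next lemma is the main step. It moves weight to or from one point, and adjusts the other weights so that $x_\alpha$ barely moves.

**Lemma 5** (Exchange). *Let $\alpha$ be a probability vector satisfying (5), let $z\in S$, and let $|\theta|\le1/4$. Put $\beta_s=\langle b_s,b_z\rangle$ and*

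$$\alpha'_s=\alpha_s(1-\theta\beta_s)+\frac\theta{\sigma_z}\mathbf 1\{s=z\}.$$

*If $\alpha'_z\ge0$, then $\alpha'$ is a probability vector and*

$$J_r(\alpha')\le J_r(\alpha)-\theta\Big(1-\frac{\ell(z)}{\sigma_z}\Big)+\frac92\theta^2 .$$

*Proof.* The other weights are nonnegative because $|\beta_s|\le1$. By (4),

$$B\sum_s(\alpha'_s-\alpha_s)a_s=\theta\Big(b_z-\sum_s\mu_s\beta_sb_s\Big)=\theta Nb_z .$$

Thus $\sum_s(\alpha'_s-\alpha_s)a_s=\theta PB^\top b_z$. The last coordinate of this vector is zero, so $\alpha'$ sums to one. Its squared norm is $\theta^2\langle Nb_z,b_z\rangle\le\theta^2$, so $\|x_{\alpha'}-x_\alpha\|\le r|\theta|$. Smoothness and (5) now give

$$\frac{F(x_{\alpha'})-F(x_\alpha)}{r^2}\le\sum_s(\alpha'_s-\alpha_s)\ell(s)+\frac{\theta^2}2=\theta\frac{\ell(z)}{\sigma_z}-\theta\sum_s\mu_s\beta_s+\frac{\theta^2}2.\tag{6}$$

For the bonus, Lemma 2 gives $\Omega_r(\alpha')-\Omega_r(\alpha)\ge\log\det(I+\theta E)$, where

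$$E=b_zb_z^\top-\sum_s\mu_s\beta_sb_sb_s^\top .$$

For any symmetric $X$, Cauchy–Schwarz and (4) show that

$$\sum_s\mu_s\beta_s\langle Xb_s,b_s\rangle\le\Big(\sum_s\mu_s\beta_s^2\Big)^{1/2}\Big(\sum_s\mu_s\|Xb_s\|^2\Big)^{1/2}\le\|X\|_F.$$

Hence $\|E\|_F\le2$, and the eigenvalues of $\theta E$ lie in $[-\frac12,\frac12]$. On that interval $\log(1+y)\ge y-y^2$, so

$$\Omega_r(\alpha')-\Omega_r(\alpha)\ge\theta\Big(1-\sum_s\mu_s\beta_s\Big)-4\theta^2.\tag{7}$$

Subtract (7) from (6). The sums cancel, leaving the claim. ∎

### 6.3 Proof of Theorem 4

The accuracy claims follow from the stopping rule. Assume that the algorithm does not return during initialization. By the choice of $s_1$,

$$\Delta(s_1)\le\max_{z\in S}\langle\nabla F(s_1)-\nabla F(s_0),s_1-z\rangle\le D^2 .$$

So the initial resolution lies in $(\epsilon,D]$. A herd of one point has leverage one, so the herd is never empty. At every call in step 3,

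$$M\le|H|\le13M\le13\overline M(r).\tag{8}$$

**The potential.** Define

$$\Psi=\min_\alpha J_r(\alpha)-F^*/r^2,$$

with the minimum over probability vectors on the current herd. Initially $\Psi\le1$, by Lemma 4 and the choice of $r$. There are three kinds of update.

*An addition lowers $\Psi$ by at least $1/18$.* Here $\ell(z)=M-\Delta/r^2\le0$ by (8). Apply Lemma 5 with $\theta=1/9$.

*A deletion raises $\Psi$ by at most $1/32$.* This is clear if the deleted point $z$ has weight zero. Otherwise $\ell(z)=\sigma_z$. Apply Lemma 5 with $\theta=-\mu_z/(1-\mu_z)$, for which $\alpha'_z=0$ and $|\theta|<1/12$.

*Halving $r$ raises $\Psi$ by at most $39\overline M(r)$.* Keep the same weights. The bonus does not decrease, by Lemma 4. The term $(F(x_\alpha)-F^*)/r^2$ is multiplied by four, and beforehand it was at most $\Delta/r^2<|H|\le13\overline M(r)$.

Consider any finite part of the run, ending at resolution $r'$. Let

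$$\mathcal R=\{2^ir':i\ge1,\ 2^ir'<2D\},\qquad W=\sum_{r\in\mathcal R}\overline M(r).$$

Every resolution that has been halved belongs to $\mathcal R$, so there have been at most $W$ halvings. Iterating Lemma 4 gives $\Omega_{r'}\le1+W$, and hence $\Psi\ge-1-W$. There are no more deletions than additions. The number $t_+$ of additions therefore satisfies

$$\Big(\frac1{18}-\frac1{32}\Big)t_+\le2+40W.\tag{9}$$

**The size of the herd.** Write $n=n(\epsilon)$, $T=T(\epsilon)$ and $\rho=\epsilon/\sqrt{n+1}$. Then $d_n\le(n+1)\rho$, so

$$\overline M(r)\le(n+1)(1+\rho/r).\tag{10}$$

A resolution $r$ is halved only if

$$\epsilon^2<\Delta<13r^2\overline M(r)\le13\epsilon^2\big((r/\rho)^2+r/\rho\big).$$

This forces $r>\rho/14$. The initial resolution exceeds $\epsilon\ge\rho$, so every resolution used exceeds $\rho/28$. By (8) and (10), $|H|\le377(n+1)$ at each call. At most one point is added before the next call, which proves the bound on the herd.

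**The number of calls.** It remains to bound $W$. Let $k(r)=\#\{j:d_j/(j+1)>r\}$. Taking $k=k(r)$ in the definition of $\overline M$ gives $\overline M(r)\le2(k(r)+1)$.

If $r<d_0$, this bound is at most $4k(r)$. If $r\ge d_0$, it equals $2$, and at most two elements of $\mathcal R$ are that large because $2D\le4d_0$. Thus

$$W\le4+4\sum_{j\ge0}\#\Big\{r\in\mathcal R:r<\frac{d_j}{j+1}\Big\}.$$

The elements of $\mathcal R$ exceed $\rho/16$ and increase by factors of two. For $j<n$, the $j$th count is therefore at most

$$5+\log_2\frac{d_j}{(j+1)\rho}=5+\log_2\frac{\delta_j}\epsilon+\frac12\log_2\frac{n+1}{j+1}.$$

Since $(n+1)^n/n!\le3^n$, these counts sum to at most $T+6n$.

For $j\ge n$ we have $d_j/(j+1)\le\rho(n+1)/(j+1)$. The count is then at most $4$, and it is zero once $j+1\ge16(n+1)$. These counts sum to at most $64(n+1)$.

As $n\le T$, we conclude that $W\le288(T+1)$. With (9), this bounds the number of updates in every finite part of the run by $C(T+1)$. So the algorithm stops. All but four calls are followed by an addition or a halving, which completes the proof. ∎

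**Inexact minimization.** Suppose step 1 starts from the weights exhibited in the three cases above, does not increase $J_r$, and stops when (3) holds. Evaluate $\Psi$ at the current weights. By Cauchy–Schwarz, (6) acquires an extra term of at most $|\theta|/100$. In a deletion we also have

$$|\theta|\,\big|1-\ell(z)/\sigma_z\big|\le\frac{\sqrt{\mu_z}}{100(1-\mu_z)}.$$

An addition then gains at least $0.054$ and a deletion loses at most $0.036$. The rest of the proof is unchanged.

### 6.4 Proof of Lemma 1

Part 1 follows from $d_{k-1}\le e_k(S)\le\epsilon\sqrt k$.

For part 2, let $k=n(8\epsilon)$. Choose $s_0,\dots,s_k\in S$ in turn, each as far as possible from the affine hull of its predecessors. The resulting simplex has $k$-dimensional volume at least $d_0\cdots d_{k-1}/k!$. The unit ball of $\mathbb R^k$ has volume $\pi^{k/2}/\Gamma(k/2+1)$, which is at most $(2\pi)^{k/2}/\sqrt{k!}$ by the duplication formula. Comparing volumes gives

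$$\mathcal N(\operatorname{co}S,\epsilon)\ge\prod_{j<k}\frac{\delta_j}{\sqrt{2\pi}\,\epsilon}\ge\prod_{j<k}\frac{2\delta_j}{8\epsilon}\ge2^{T(8\epsilon)}.$$

Now apply (1) three times.

For part 3, we may assume $n=n(\epsilon)\ge1$. Using $n!\ge(n/3)^n$,

$$T(\epsilon)\le\sum_{j<n}\log_2\frac{2\delta_j}\epsilon\le n\log_2\frac{2\sqrt3\,(e_1(S)\cdots e_n(S))^{1/n}}{\epsilon\sqrt n}\le t.\qquad∎$$

### 6.5 Proof of Theorem 1

Let $k=n(2\epsilon)$. By (1), it suffices to find a sample whose mean needs at least $(k+1)/4$ points. This is trivial for $k=0$. Otherwise $d_{k-1}>2\epsilon\sqrt k$.

Choose $s_0,\dots,s_k\in S$ spanning a simplex of greatest volume. By maximality, each vertex is at distance at least $d_{k-1}$ from the affine hull of the others. So the gradients $u_i$ of the barycentric coordinates have norm at most $1/d_{k-1}$. For independent uniform signs $\xi_i$,

$$\mathbb E\Big\|\sum_i\xi_iu_i\Big\|^2\le\frac{k+1}{d_{k-1}^2}<\frac1{2\epsilon^2}.$$

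By Markov's inequality, at least $2^k$ sign vectors satisfy $\|\sum_i\xi_iu_i\|<1/\epsilon$. Call them good. Since $\sum_{i<k/2}\binom{k+1}i<2^k$, the Sauer–Shelah lemma gives an index set $I$ with $|I|\ge k/2$ on which the good vectors realize every sign pattern.

Let $S'=\{s_i:i\in I\}$, and let $\omega$ be its mean. Suppose a probability vector $\alpha$ on $S'$ uses at most half of these points. Choose a good $\xi$ that agrees on $I$ with the signs of $\alpha_i-1/|I|$. Then

$$1\le\sum_{i\in I}\Big|\alpha_i-\frac1{|I|}\Big|=\Big\langle\sum_i\xi_iu_i,\;x_\alpha-\omega\Big\rangle,$$

so $\|x_\alpha-\omega\|>\epsilon$. The number of points needed is thus an integer greater than $k/4$, and so at least $(k+1)/4$. ∎

### 6.6 Proof of Theorem 2

**One plane.** Identify $(u,v)\in\mathbb R^2$ with the affine function $y\mapsto uy+v$. Put $h_j=4^{-j}$ and $y_0=0$. With independent uniform signs $\xi_j,\zeta_j$, define

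$$p_j(y)=\xi_jh_j(y-y_j)+\zeta_jh_j^2/4,\qquad y_{j+1}=y_j+\tfrac34\xi_jh_j .$$

Given the earlier signs, $p_j$ is a uniformly random vertex of the origin-symmetric parallelogram

$$K_j=\{y\mapsto u(y-y_j)+v:\ |u|\le h_j,\ |v|\le h_j^2/4\}.$$

We have $K_{j+1}\subseteq K_j$, because $\frac1{64}+\frac3{16}\le\frac14$. In particular $\|p_j\|\le2$.

For $j<m$ we have $\xi_j(y_m-y_j)\ge h_j/2$, and so $p_j(y_m)\ge h_j^2/4$. Also $|y_m|\le1$. The unit vector along $(y_m,1)$ therefore has inner product greater than $2\cdot16^{-m}$ with each of $p_0,\dots,p_{m-1}$.

**The set.** Let $k=n(64\epsilon)$. If $k=0$, the theorem follows from (1), since at least one call is needed. Otherwise take $k$ mutually orthogonal planes, indexed by $0\le i<k$, and put

$$m_i=\Big\lfloor\log_{16}\frac{d_i}{\epsilon\sqrt k}\Big\rfloor\ge1,\qquad m=\sum_{i<k}m_i.$$

In plane $i$, place an independent copy of $p_0,\dots,p_{m_i-1}$ scaled by $d_i/2$. Call these points $p_{ij}$, and the scaled parallelograms $K_{ij}$. Let $S$ consist of these $m$ points and the origin, and let $\omega=0$. The span of the first $j$ planes shows that $S\in\mathcal S$.

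Add the $k$ unit vectors found above and divide by $\sqrt k$. The result is a unit vector whose inner product with every $p_{ij}$ exceeds $\epsilon$. So the algorithm succeeds only if some call returns the origin. Moreover, using $k!\ge(k/3)^k$,

$$m\ge\sum_{i<k}\Big(\log_{16}\frac{\delta_i}{64\epsilon}+\frac12+\frac12\log_{16}\frac{i+1}k\Big)\ge\frac{T(64\epsilon)-k}4+0.3k\ge\frac{T(64\epsilon)}4 .$$

**The oracle.** For a query $g$, give $p_{ij}$ the key $(\langle g,p_{ij}\rangle,i,j)$ and the origin the key $(0,\infty,0)$. The oracle returns the point whose key is lexicographically least.

We simulate this oracle by revealing the points of each plane in order. Call a plane *open* if it still has a hidden point. If its first hidden point is $p_{ij}$, give the plane the key $(\min_{K_{ij}}\langle g,\cdot\rangle,i,j)$. This key is determined by the revealed signs. By nesting, it is at most the key of every hidden point in the plane. By symmetry, it is less than the key of the origin.

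To answer a query, find the least key among the revealed points and the open planes. As long as it belongs to a plane, reveal that plane's next point. Conditionally on the past, with probability at least $1/4$ the new point has the key that the plane had, and the process ends. So a call reveals at most four points in expectation.

When the process ends, the answer is determined by the revealed signs, so the hidden signs remain independent and uniform. If any plane is still open, the answer is not the origin.

By Markov's inequality, the success probability averaged over $S$ is at most $4t/m$. Hence $t\ge\max(1,m/6)$. Six applications of (1) finish the proof. ∎

### 6.7 Proof of Theorem 3

Translate so that $\omega=0$. If $x\ne0$ is the current iterate, then $\langle x,s\rangle\ge\|x\|^2$ on the herd, while the next point $z$ has $\langle x,z\rangle\le0$. So $z$ is at distance at least $\|x\|$ from every earlier point. The errors do not increase, so after $k$ calls the $k+1$ points are separated by at least the current error. In any cover by $k$ balls, two of them share a ball. This proves the upper bound.

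**The set.** Let $v_0,\dots,v_m$ be orthonormal and let $\Lambda=5m$. For each nonempty $A\subseteq\{1,\dots,m\}$ with largest element $p$, define

$$s_A=\Lambda^pv_p+3\sum_{q\in A\setminus\{p\}}\Lambda^qv_q-\frac{|A|}m\,v_0 .$$

Put $s_\emptyset=0$, and let $S$ consist of $v_0$ and all the $s_A$. The balls of radius $4\Lambda^j$ about the points $s_A$ with $A\subseteq\{j+1,\dots,m\}$ cover $S$. This gives the entropy bound.

Start the herd at $v_0$. Write each $0\le t<2^m$ in binary, with position $1$ the most significant, and let $Z(t)$ be the set of its zero positions. We show by induction that after $t$ calls the herd is

$$H_t=\{v_0\}\cup\{s_{Z(t')}:t'<t\}.$$

We use a standard fact. If $w$ is the shortest vector with $\langle w,s\rangle\ge1$ on $H_t$, then the point of $\operatorname{co}H_t$ closest to the origin is $w/\|w\|^2$.

**The iterate.** Fix $t$, let $Z=Z(t)$, and let $I$ be the set of positions of the ones. For $p\in I$ put $A_p=\{p\}\cup\{q\in Z:q<p\}$. Then $s_{A_p}\in H_t$, as one sees by changing bit $p$ of $t$ to zero and all later bits to one.

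Let $w$ be the shortest vector satisfying only the constraints for $v_0$ and the $s_{A_p}$. These vectors are linearly independent, so $w$ exists, and

$$w=\lambda_0v_0+\sum_{p\in I}\lambda_ps_{A_p}$$

with nonnegative multipliers. The constraint $\langle w,v_0\rangle\ge1$ forces $\lambda_0>0$, so $\langle w,v_0\rangle=1$.

Put $y_q=\Lambda^q\langle w,v_q\rangle\ge0$. For $p\in I$ we have $y_p=\lambda_p\Lambda^{2p}$, and complementary slackness gives $y_p\le2$. For $q\in Z$ it follows that

$$y_q=3\Lambda^{2q}\sum_{p\in I,\ p>q}\lambda_p\le\frac6{\Lambda^2-1}\le\frac1{4m^2}.$$

The constraint for $s_{A_p}$ now gives $y_p\ge1+\frac1m-\frac3{4m}>1$. We obtain three estimates.

- If $A$ meets $I$, then $\langle w,s_A\rangle>0$.
- If an element of $A$ other than its largest lies in $I$, then $\langle w,s_A\rangle>2$.
- If $A\subseteq Z$, then $-|A|/m\le\langle w,s_A\rangle\le-|A|/m+3/(4m)$.

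For $t'<t$, let $p$ be the first position where $t'$ and $t$ differ. Then $p\in I$ and $Z(t')\cap\{1,\dots,p\}=A_p$. So either $Z(t')=A_p$ or the second estimate applies to $Z(t')$. Thus $w$ satisfies every constraint of $H_t$, and the iterate is $w/\|w\|^2$.

If $t<2^m-1$, the first and third estimates show that $s_Z$ is the unique minimizer of $\langle w,\cdot\rangle$ over $S$. This completes the induction. Finally, $\|w\|^2\le1+4/(\Lambda^2-1)\le7/6$, so the error $1/\|w\|$ exceeds $0.9$ for every $t\le2^m-1$. ∎

## References

[1] F. Bach, S. Lacoste-Julien, and G. Obozinski. On the equivalence between herding and conditional gradient algorithms. In *ICML*, 2012.

[2] G. Braun, C. Guzmán, and S. Pokutta. Lower bounds on the oracle complexity of nonsmooth convex optimization via information theory. *IEEE Transactions on Information Theory*, 2017.

[3] B. Bullins, C. Guzmán, D. Martínez-Rubio, and M. Molina. The first-order oracle complexity of Lipschitz convex optimization in nondual settings. arXiv:2609.20687, 2026.

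[4] Y. Chen, M. Welling, and A. Smola. Super-samples from kernel herding. In *UAI*, 2010.

[5] K. L. Clarkson. Coresets, sparse greedy approximation, and the Frank–Wolfe algorithm. *ACM Transactions on Algorithms*, 2010.

[6] M. B. Cohen and R. Peng. $\ell_p$ row sampling by Lewis weights. In *STOC*, 2015.

[7] J. A. De Loera, J. Haddock, and L. Rademacher. The minimum Euclidean-norm point in a convex polytope: Wolfe's combinatorial algorithm is exponential. In *STOC*, 2018.

[8] R. Dwivedi and L. Mackey. Kernel thinning. arXiv:2105.05842, 2021.

[9] S. Hayakawa. Convex-geometric error bounds for positive-weight kernel quadrature. arXiv:2605.05705, 2026.

[10] S. Hayakawa, H. Oberhauser, and T. Lyons. Positively weighted kernel quadrature via subsampling. In *NeurIPS*, 2022.

[11] T. Karvonen and G. Santin. Greedy kernel quadrature: entropy-based rates and optimal convergence of sequential Bayesian quadrature. arXiv:2612.30488, 2026.

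[12] S. Lacoste-Julien and M. Jaggi. On the global linear convergence of Frank–Wolfe optimization variants. In *NIPS*, 2015.

[13] D. R. Lewis. Finite dimensional subspaces of $L_p$. *Studia Mathematica*, 1978.

[14] Y. Li and J. W. Siegel. Entropy-based convergence rates of greedy algorithms. arXiv:2304.13332, 2023.

[15] Y. Makovoz. Random approximants and neural networks. *Journal of Approximation Theory*, 1996.

[16] A. S. Nemirovski and D. B. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[17] J. W. Siegel and J. Xu. Optimal convergence rates for the orthogonal greedy algorithm. *IEEE Transactions on Information Theory*, 2022.

[18] S. J. Szarek and M. Talagrand. An "isomorphic" version of the Sauer–Shelah lemma and the Banach–Mazur distance to the cube. In *Geometric Aspects of Functional Analysis*, 1989.

[19] S. P. Tarasov, L. G. Khachiyan, and I. I. Erlikh. The method of inscribed ellipsoids. *Soviet Mathematics Doklady*, 1988.

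[20] P. M. Vaidya. A new algorithm for minimizing convex functions over convex sets. *Mathematical Programming*, 1996.

[21] B. van Rooyen and A. K. Menon. An average classification algorithm. arXiv:1506.01520, 2015.

[22] S. Vijaykumar. Frank–Wolfe meets metric entropy. arXiv:2205.08634, 2022.

[23] H. Wendland. *Scattered Data Approximation*. Cambridge University Press, 2005.

[24] Logarithmic oracle complexity for convex minimization with linear oracles. Preprint, arXiv:2612.41315.
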